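# A Short Proof of Local Input-to-State Stability for Regularized Coupled Riccati Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse feedback policies for linear-quadratic (LQ) games can be computed by adding a group Lasso penalty to each stage of dynamic programming. The penalty perturbs the coupled Riccati recursion at every stage, so errors could accumulate. For time-invariant games, Liu et al. showed that the recursion is locally input-to-state stable (ISS) at any locally asymptotically stable fixed point with an invertible stage matrix. Their proof delegates its main step to a general lemma from nonlinear systems theory. We give a short, self-contained proof under the same assumptions. It uses no Lyapunov function and rests on one inequality, which confines the iterates, bounds the transient, and gives a formula for the gain. For small penalties and terminal values near the fixed point, it also shows that the regularized and unregularized recursions stay close at every stage. A two-player example shows that the assumptions imply neither exponential stability nor a linear gain.

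**Index Terms:** Feedback Nash equilibrium, coupled Riccati recursion, input-to-state stability.

## I. Introduction

In a feedback Nash equilibrium, a player's control generally depends on the state of every other player. To reduce this dependence, Liu et al. [1] replace the linear system solved at each stage of an LQ game with a group Lasso problem. One such replacement changes the policy only slightly. However, the change enters the value matrices, and through them every earlier stage. The main theorem of [1] controls this propagation: if the game is time-invariant and the unregularized recursion has a locally asymptotically stable (LAS) fixed point with an invertible stage matrix, then the perturbed recursion is locally ISS there. The passage from LAS to local ISS is quoted from [3, Lemma 2.2].

We contribute a direct proof of this theorem. The idea is to look back over the last $h$ stages only. During those stages, the unperturbed recursion shrinks any nearby error to a size $a_h$ that tends to zero with $h$. Disturbances of size $s$ add at most $L^h s$, where $L$ is a Lipschitz constant. Since $h$ is arbitrary, the function

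$$\rho(s)=\inf_{h\ge 1}\big(2a_h+L^h s\big)\tag{1}$$

serves as an ISS gain.

We establish three points. First, under the assumptions above, one inequality involving $\rho$ proves the whole theorem. The only outside facts needed are compactness of closed balls, the mean value inequality, and continuity of concave functions. Second, for small penalties and terminal values near the fixed point, the same inequality bounds the regularization error at all stages, and hence gives the convergence corollary of [1]. Third, an explicit game satisfies the assumptions without being exponentially stable, so a contraction estimate obtained by linearization would prove only a special case.

## II. Related Works

### A. Riccati Recursions in Noncooperative Games

The coupled Riccati recursion is classical [2, Ch. 6]. Salizzoni, Hall, and Kamgarpour [4] study it as a dynamical system and report attracting equilibria, saddles, and cycles. Even scalar two-player games can have several stationary equilibria [5]. For a single player, Song, Wu, and Iannelli [6] derive ISS bounds for inexact value iteration from a local contraction estimate. Section V shows that the assumptions of [1] do not provide such an estimate in games.

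### B. Robustness of Asymptotic Stability

It is well known that asymptotic stability tolerates small inputs, and there are two standard ways to prove it. The first constructs a Lyapunov function by a converse theorem [7], estimates its increment under disturbances, and converts the resulting inequality back into a bound on trajectories [8], [9].

The second works with trajectories and is closest to our proof. Sontag [10], in continuous time, combines uniform attraction on compact sets with continuous dependence over finite intervals. For each tolerance he selects an interval length and an input bound, chains the intervals to obtain stability, and then treats attraction. The resulting $\epsilon$–$\delta$ statements must still be converted into comparison functions to obtain an ISS estimate. Angeli and Nešić [11] develop a related passage from finite to infinite intervals.

We use the same two ingredients as [10]. The device of balancing an attraction rate against a finite-time error bound is also borrowed. It comes from the perturbation theory of attractors of Babin and Vishik [12]; see also [13] and [14, Sec. 8].

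Our contribution is the arrangement. We prove one estimate for all interval lengths at once, against an arbitrary nearby reference orbit. Its infimum is already a class $\mathcal K$ function, and the choice of reference orbit supplies each part of the theorem. This removes the Lyapunov construction of the first approach, and the chaining and conversion steps of the second. We use a Lipschitz bound where [1] invokes only continuity, but that bound is automatic for Riccati recursions.

## III. Preliminaries

**Definition 1.** A time-invariant $N$-player *LQ game* has dynamics $x_{t+1}=Ax_t+\sum_j B^ju_t^j$. Player $i$ pays a quadratic terminal cost and the stage cost

$$\tfrac12\Big(x_t^\top Q^ix_t+\sum_j u_t^{j\top}R^{ij}u_t^j\Big),$$

where the weights are symmetric, $Q^i\succeq0$, and $R^{ii}\succ0$.

Linear cost terms, which [1] allows, do not affect the matrices studied below, so we omit them.

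**Notation.** We write $Z=(Z^1,\dots,Z^N)$ for a tuple of symmetric value matrices and $P$ for the stacked policy matrices $P^1,\dots,P^N$. The block $P^i[j]$ maps the state of player $j$ to the control of player $i$. The norm $\|\cdot\|$ is the Frobenius norm, with tuples stacked. The horizon $T$ is fixed and $t$ decreases to $-\infty$.

Let $S(Z)$ be the *stage matrix*, with blocks $\mathbf 1_{\{i=j\}}R^{ii}+B^{i\top}Z^iB^j$, and let $Y(Z)$ have block rows $B^{i\top}Z^iA$. When $S(Z)$ is invertible, the Nash policy for one stage is $P(Z)=S(Z)^{-1}Y(Z)$. Any policy $P$ updates the value matrices by

$$\Phi^i(Z,P)=Q^i+\sum_jP^{j\top}R^{ij}P^j+F^\top Z^iF,\qquad F=A-\sum_jB^jP^j .$$

The *unregularized recursion* is

$$Z_t=\Phi\big(Z_{t+1},P(Z_{t+1})\big).\tag{2}$$

**Definition 2.** A function $\rho:[0,\infty)\to[0,\infty)$ is of *class $\mathcal K$* if it is continuous, strictly increasing, and zero at zero. A continuous function $\beta:[0,\infty)^2\to[0,\infty)$ is of *class $\mathcal{KL}$* if it is of class $\mathcal K$ in its first argument and decreases to zero in its second.

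## IV. Approach

Section IV-A writes regularization as a disturbance. Section IV-B states the stability results. All proofs are in the Appendix.

### A. Regularization as a Disturbance

Fix weights $\lambda_{i,j}\ge0$ and put $\Lambda=\sum_{i,j}\lambda_{i,j}$. Given $\hat Z_{t+1}$, the method of [1] chooses the policy $\hat P_t$ that solves

$$\min_{P}\ \tfrac12\big\|S(\hat Z_{t+1})P-Y(\hat Z_{t+1})\big\|^2+\sum_{i,j}\lambda_{i,j}\|P^i[j]\|.\tag{3}$$

With $\Delta P_t=\hat P_t-P(\hat Z_{t+1})$, the value matrices then satisfy

$$\hat Z_t=\Phi\big(\hat Z_{t+1},P(\hat Z_{t+1})+\Delta P_t\big).\tag{4}$$

We always start (2) and (4) from the same terminal value $Z_{T+1}=\hat Z_{T+1}$.

The following bound is [1, Lemma 1]. It is needed only for the corollary, and we reprove it without subdifferentials.

**Lemma 1.** *If $S=S(\hat Z_{t+1})$ is invertible, then (3) has a unique solution, and $\|\Delta P_t\|\le\Lambda/\sigma_{\min}^2(S)$.*

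### B. Stability of the Perturbed Recursion

Let $Z^*$ be a fixed point of (2).

**Assumption 1.** The matrix $S(Z^*)$ is invertible.

**Assumption 2.** The point $Z^*$ is LAS for (2). That is, orbits starting sufficiently near $Z^*$ stay within any prescribed distance of it, and all orbits starting in some neighborhood of $Z^*$ converge to it.

These are the assumptions of [1]. There, invertibility is assumed along the unregularized recursion and at $Z^*$. We need it only at $Z^*$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and regard the $\Delta P_t$ in (4) as arbitrary disturbances. There exist $z,\delta>0$, $\beta\in\mathcal{KL}$, and $\rho\in\mathcal K$ with the following property. If $t\le T$,*

$$\|\hat Z_{T+1}-Z^*\|\le z,\qquad\text{and}\qquad d_t:=\max_{t\le t'\le T}\|\Delta P_{t'}\|\le\delta,$$

*then (2) and (4) are well defined down to stage $t$, and*

$$\|\hat Z_t-Z_t\|\le\rho(d_t),\tag{5}$$

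$$\|\hat Z_t-Z^*\|\le\beta\big(\|\hat Z_{T+1}-Z^*\|,\,T-t\big)+\rho(d_t).\tag{6}$$

Inequality (6) is the local ISS property of [1, Theorem 1]. Inequality (5) compares the two finite-horizon recursions directly and has no transient term.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $z,\delta,\rho$ be the quantities constructed for Theorem 1. There exists $\nu>0$ with the following property. If the policies solve (3), $\|\hat Z_{T+1}-Z^*\|\le z$, and $\Lambda\le\nu^2\delta$, then (4) is well defined for all $t\le T$, and*

$$\sup_{t\le T}\|\hat Z_t-Z_t\|\le\rho(\Lambda/\nu^2),\qquad \limsup_{t\to-\infty}\|\hat Z_t-Z^*\|\le\rho(\Lambda/\nu^2).$$

*In particular, for every $\epsilon>0$ there exists $\xi>0$ such that both left-hand sides are at most $\epsilon$ whenever $\Lambda\le\xi$.*

The last statement contains [1, Corollary 1].

**Remark 1.** When all $R^{ij}\succeq0$, the map $\Phi(\cdot,P)$ preserves the closed cone of positive semidefinite tuples. If $Z^*$ lies in this cone and Assumption 2 holds only relative to it, the results remain true for terminal values in the cone. In the proofs, one intersects each ball of value errors with the cone shifted by $-Z^*$.

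## V. Example

This section explains why the proof does not proceed by linearization. It is not used in the proofs of the results above.

### A. Setup and Claims

Consider two players with scalar controls and the data

$$A=\begin{bmatrix}\sqrt2&0\\0&0\end{bmatrix},\quad B^i=\begin{bmatrix}1\\0\end{bmatrix},\quad Q^i=\begin{bmatrix}1/8&0\\0&0\end{bmatrix},\quad R^{ii}=1,\quad R^{12}=R^{21}=0.$$

Let $Z^{1*}=Z^{2*}=\operatorname{diag}(1/2,0)$. We make three claims.

- **C1.** $Z^*$ is a fixed point that satisfies Assumptions 1 and 2.
- **C2.** $Z^*$ is not locally exponentially stable.
- **C3.** For arbitrary small disturbances, (6) cannot hold with a linear gain $\rho(s)=Cs$.

### B. Results

One step of (2) sets every entry of $Z^i$ to zero except the $(1,1)$ entry $\zeta^i$, and the other entries do not influence that one. Put $w=1+\zeta^1+\zeta^2$. Then $\det S=w$, the Nash policy is $P^i=[\sqrt2\,\zeta^i/w,\ 0]$, and $F=\operatorname{diag}(\sqrt2/w,0)$. Writing a subscript $+$ for the next iterate, we obtain

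$$\zeta^i_+=\frac18+\frac{2\zeta^i(1+\zeta^i)}{w^2}.$$

In the coordinates $y=w-2$ and $v=\zeta^1-\zeta^2$, this becomes

$$y_+=\frac14+\frac{v^2-1}{(2+y)^2},\qquad v_+=\frac{2v}{2+y}.\tag{7}$$

The point $Z^*$ corresponds to the origin, where the Jacobian is $\operatorname{diag}(1/4,1)$. Attraction in the $v$ direction is therefore due entirely to higher-order terms. The Appendix verifies C1–C3 from (7).

## VI. Conclusion

We have given a direct proof that the perturbed coupled Riccati recursion of a time-invariant LQ game is locally ISS at an LAS fixed point with an invertible stage matrix. The proof consists of one compactness argument and one inequality. The same inequality controls the group Lasso error at every stage, provided the penalties are small and the terminal value is near the fixed point.

The gain (1) depends on the attraction rate $a_h$, which we have not bounded in terms of the game data. Such bounds, and guarantees for large penalties, are natural next steps.

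## Appendix

**Proof of Lemma 1.** The objective in (3) is strongly convex, so it has a unique minimizer $\hat P_t$. Write $\Delta=\Delta P_t$. The penalty is $\Lambda$-Lipschitz, and the quadratic term at $\hat P_t-\theta\Delta$ equals $\frac12(1-\theta)^2\|S\Delta\|^2$. Minimality of $\hat P_t$ therefore gives, for $\theta>0$,

$$\tfrac12\big(1-(1-\theta)^2\big)\|S\Delta\|^2\le\theta\Lambda\|\Delta\|.$$

Divide by $\theta$ and let $\theta\downarrow0$ to obtain $\sigma_{\min}^2(S)\|\Delta\|^2\le\|S\Delta\|^2\le\Lambda\|\Delta\|$. ∎

**Proof of Theorem 1.**

*Setup.* Put $X_k=\hat Z_{T+1-k}-Z^*$ and $D_k=\Delta P_{T-k}$. Then (4) reads $X_{k+1}=\tau(X_k,D_k)$, where

$$\tau(X,D)=\Phi\big(Z^*+X,\,P(Z^*+X)+D\big)-Z^*.$$

Let $g=\tau(\cdot,0)$, so that $g(0)=0$, and write $g^k$ for its $k$-th iterate.

By Assumption 1, there is $c>0$ such that $S(Z^*+X)$ is invertible for $\|X\|\le c$. The map $\tau$ is smooth there, so for some $L\ge1$,

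$$\|\tau(X,D)-g(W)\|\le L\max\{\|X-W\|,\|D\|\}\quad\text{if }\|X\|,\|W\|,\|D\|\le c.\tag{8}$$

By Assumption 2, there is $r\in(0,c]$ such that every $g$-orbit starting in $\mathcal B=\{W:\|W\|\le r\}$ has norm at most $c$ and converges to $0$.

*The gain.* Define the nonincreasing sequence

$$a_h=\sup\{\|g^j(W)\|: W\in\mathcal B,\ j\ge h\}\le c .$$

We claim that $a_h\to0$. Given $\epsilon>0$, stability provides an open neighborhood $U$ of $0$ whose orbits have norm at most $\epsilon$. The sets $\{W\in\mathcal B:g^h(W)\in U\}$, $h\ge0$, form a relatively open cover of the compact set $\mathcal B$. If $H$ is the largest index in a finite subcover, then $a_H\le\epsilon$.

Define $\rho$ by (1). As a finite infimum of affine functions, $\rho$ is concave and hence continuous on $(0,\infty)$. Since $a_h\to0$, we have $\rho(0+)=\rho(0)=0$. Since every slope $L^h$ is at least $1$, we have $\rho(s')-\rho(s)\ge s'-s$ for $s'\ge s$. Thus $\rho\in\mathcal K$ and $\rho(s)\ge s$.

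*The inequality.* Suppose that $W,X_0,\dots,X_{k-1}\in\mathcal B$ and that $\|X_0-W\|,\|D_0\|,\dots,\|D_{k-1}\|\le s\le c$. We claim that

$$\|X_k-g^k(W)\|\le\rho(s).\tag{9}$$

Fix $h\ge1$. Orbits of $g$ starting in $\mathcal B$ have norm at most $c$, so we may iterate (8) along them.

- If $h\ge k$, iterating from step $0$ gives $\|X_k-g^k(W)\|\le L^ks\le L^hs$.
- If $h<k$, iterating from step $k-h$ gives $\|X_k-g^h(X_{k-h})\|\le L^hs$. Both $g^h(X_{k-h})$ and $g^k(W)$ have norm at most $a_h$.

In either case $\|X_k-g^k(W)\|\le2a_h+L^hs$. Taking the infimum over $h$ proves (9).

*Three applications.* Choose $z=\delta>0$ with $\rho(\delta)\le r$. Then $\delta\le r\le c$. Let the hypotheses of the theorem hold, and put $k=T+1-t$.

1. Take $W=0$ and $s=\delta$. For $j\le k$, inequality (9) shows that $X_0,\dots,X_{j-1}\in\mathcal B$ implies $\|X_j\|\le\rho(\delta)\le r$. By induction, $X_0,\dots,X_k$ are defined and lie in $\mathcal B$. The same holds for the trajectory with zero disturbances.

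2. Take $W=X_0$ and $s=d_t$. Since $g^k(X_0)=Z_t-Z^*$, inequality (9) is (5).

3. Take $W=0$ and $s=\|X_0\|$, and apply (9) to the trajectory with zero disturbances. This gives $\|g^k(X_0)\|\le\rho(\|X_0\|)$.

Finally, let $\alpha$ be the piecewise linear function with $\alpha(j)=a_j+2^{-j}$ for $j=0,1,\dots$. Then $\beta(s,j)=\sqrt{\rho(s)\alpha(j)}$ is of class $\mathcal{KL}$. We have $\|g^k(X_0)\|\le a_k\le\alpha(k-1)$. The geometric mean of this bound and the one in item 3 gives

$$\|Z_t-Z^*\|\le\beta(\|X_0\|,T-t).$$

Adding (5) yields (6). ∎

**Proof of Corollary 1.** Keep the notation above, and let $\nu=\min_{X\in\mathcal B}\sigma_{\min}(S(Z^*+X))$, which is positive by compactness. If $X_0,\dots,X_k\in\mathcal B$, then Lemma 1 gives $\|D_j\|\le\Lambda/\nu^2\le\delta$ for all $j\le k$. Item 1 then gives $X_{k+1}\in\mathcal B$. By induction, the recursion is defined at all stages and $d_t\le\Lambda/\nu^2$ for all $t$. The two bounds follow from (5) and (6). For the last statement, take $\xi=\nu^2\min\{\delta,\rho^{-1}(\epsilon)\}$. ∎

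**Verification of the Example.**

*C1.* The origin is fixed by (7), and $\det S(Z^*)=2$. Put $e=y-v^2/3$ and $E=e^2+v^4$, so that $y^2+|y|v^2=O(E)$ near the origin. Expanding (7) gives

$$y_+=\tfrac14(y+v^2)+O(E),\qquad v_+^2=v^2-v^2y+O(v^2E),$$

and hence $e_+=e/4+O(E)$. The positive definite function $V=e^2+v^2$ therefore satisfies

$$V_+-V=-\tfrac{15}{16}e^2-ev^2-\tfrac13v^4+o(E).$$

The leading part is a negative definite quadratic form in $(e,v^2)$, because $1<4\cdot\frac{15}{16}\cdot\frac13$. Thus $V$ is a strict Lyapunov function near the origin, which is therefore LAS.

*C2.* A local bound $\|g^k(W)\|\le C\mu^k\|W\|$ with $\mu<1$ would force the powers of the Jacobian of $g$ at $0$ to tend to zero. This is impossible, since the Jacobian has the eigenvalue $1$.

*C3.* Start at $Z^*$ and apply the constant disturbance $\Delta P^1=[\eta,\ 0]$, $\Delta P^2=[-\eta,\ 0]$ with $\eta>0$. This leaves $F$ unchanged as a function of $Z$, and the update for $v$ becomes

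$$v_+-v=\frac{-vy+2\sqrt2\,\eta\,(1+y)}{2+y}.$$

If (6) held with a linear gain, then $y$ and $v$ would be $O(\eta)$ uniformly over all stages. For small $\eta$, every stage would then satisfy $v_+-v=\sqrt2\,\eta+O(\eta^2)\ge\eta$. Hence $v$ would be unbounded, a contradiction. ∎
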